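# Learning reduced planar distribution grids from voltages on their perimeter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Methods that learn a meshed grid from voltage covariances treat injections at hidden nodes as a disturbance. This article shows that these injections reveal structure that the Kron-reduced admittance matrix does not. We consider linearized power flow with uncorrelated injections on a planar mesh that is reduced (critical) in the sense of resistor network theory. Its whole interior is hidden. Voltages are measured at both ends of the lines leaving its perimeter, whose cyclic order is known. Kron reduction fixes such a mesh only up to star–triangle moves. For DC power flow, or a common $r/x$ ratio, we prove that two such grids have the same covariance if and only if they differ, up to scale, by star–triangle moves at nodes with non-fluctuating injection. When all hidden injections fluctuate, a polynomial-time algorithm recovers the topology from the exact covariance for all parameter values, together with the admittances and variances up to scale. For arbitrary $r/x$ ratios it does so outside a null set of variances. With $m$ meters, order $m^2$ hidden nodes can be recovered in this way.

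**Keywords**—distribution grids, topology, hidden nodes, circular planar networks, star–triangle transformation.

## I. INTRODUCTION

Voltage fluctuations carry information about which lines of a distribution grid are in service [1]. When every node is metered, the signs of the inverse voltage covariance identify a meshed grid without triangles [2]. Doddi, Deka and Salapaka [3] extended this approach to hidden nodes that are at least three hops apart, which requires two observed nodes for each hidden one. They regard the effect of the hidden nodes as a low-rank term and remove it by convex optimization. The decomposition is refined in [4], and radial grids with separated hidden nodes are treated in [5]. Once hidden nodes outnumber the meters, that term need not have low rank.

A second line of work measures injections as well and estimates the Kron-reduced admittance matrix [6], [7]. For planar meshes, the limit of this route is given by a theorem of Curtis, Ingerman and Morrow [8] and of Colin de Verdière, Gitler and Vertigan [9]. Even for a reduced network, that matrix determines the graph only up to star–triangle moves. Reconstruction procedures therefore take the graph as given or return a standard representative [10], [11]. Blåsten, Isozaki, Lassas and Lu [12] recover the graph itself, for a different class of graphs, but they use all Laplacian eigenvalues and the boundary values of all eigenvectors.

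We ask whether the term discarded in [3] contains what Kron reduction loses: *do the fluctuations of hidden loads determine which of the equivalent meshes is the real one?* This is easy for a single star. The difficulty is that a large mesh can be rearranged by long sequences of moves, after which the variances may be chosen afresh.

### A. Contribution

We answer the question for reduced planar meshes metered on the lines leaving their perimeter (Assumptions 1–3). The main step is a test that decides a local feature of the mesh from its voltage covariance (Theorem 1). The test statistic is a linear combination of hidden variances. For DC power flow or a common $r/x$ ratio, its coefficients all have one sign, so no choice of parameters makes it cancel.

The test yields an exact learning algorithm when all hidden injections fluctuate (Theorem 2). With arbitrary $r/x$ ratios, a null set of variances is excluded. In the DC and common-ratio cases we also classify all ambiguities within this class when some hidden injections do not fluctuate (Theorem 3). The classical star–triangle theorem is the case in which none do.

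Hidden nodes may be adjacent, and their number is unknown and may be quadratic in the number of meters. Our class does not contain that of [3], which allows non-planar grids and hidden nodes of degree two. Strand diagrams and the removal of one boundary line at a time are taken from [8], [9], [11]. The new ingredient is the test that tells which line is really on the boundary.

Section II gives the model. Section III derives the test, and Section IV gives the algorithm and the classification. Section V contains examples, and Section VI concludes.

## II. POWER GRID BASICS

**Notation:** All random variables are centered. Write $\phi_i=v_i-\hat i\theta_i$ for the voltage at node $i$, $P_i=p_i+\hat iq_i$ for its injection, and $y_{ij}=1/(r_{ij}-\hat ix_{ij})$ for the weight of line $(ij)$. Here $r_{ij},x_{ij}\ge0$ are not both zero. The linearized AC power flow (LC-PF) model of [3] is

$$P_i=\sum_{j:(ij)\in\mathcal E}y_{ij}(\phi_i-\phi_j),\tag{1}$$

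with $\phi=0$ at the substation. DC power flow (DC-PF) is Eq. 1 with $\phi=\theta$, $P=p$ and positive weights.

**Assumption 1:** $\mathbb E[P_i\bar P_j]=0$ for distinct non-substation nodes $i,j$.

We call $d_i=\mathbb E|P_i|^2$ the variance of node $i$. The node is *silent* if $d_i=0$.

**Assumption 2:** The grid has a connected *core*, drawn without crossings in a disk. Its boundary nodes $\mathcal B=\{1,\dots,n\}$, $n\ge2$, lie counterclockwise on the circle. Its other nodes form the hidden set $\mathcal H$. One further line joins node $1$ to the substation. For each $j\ge2$, a *lateral* line joins $j$ to a leaf $j'$ with $d_{j'}>0$. The observed set is $\mathcal O=\mathcal B\cup\{2',\dots,n'\}$, and these labels are known.

The leaf $j'$ may stand for a whole subgrid fed only through that lateral, since Eq. 1 simply adds its injections to $P_{j'}$. There are $m=2n-1$ meters, and the data is $\Gamma=\mathbb E[\phi_{\mathcal O}\phi_{\mathcal O}^*]$.

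Multiplying all weights and injections by one constant leaves the voltages unchanged. We remove this freedom by giving the substation line weight $1$. The weights then lie in an open half-plane $\{\mathrm{Re}(\omega y)>0\}$. We call the grid *homogeneous* if they are all positive. This covers DC-PF, and LC-PF with a common $r/x$ ratio.

**Strands:** Mark a point on each line of the core, and two points on the circle flanking each boundary node. Around each node, join consecutive marks inside the disk. Four curves then meet at the mark of each line. Continuing straight through these crossings gives the *strands* of the core [8]–[10]. The strands cut the disk into *cells*. A cell is black if it contains a node and white otherwise. Each line of the core corresponds to a crossing at which two black cells meet.

**Assumption 3:** The core is *reduced*: no strand is closed or crosses itself, and no two strands cross twice.

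For positive weights, this holds if and only if no network in the disk has the same Kron reduction onto $\mathcal B$ and fewer lines [8], [9]. A standard curvature count [13] gives a condition that is easy to check.

**Lemma 1.** *Suppose that hidden nodes have degree at least $\kappa\ge3$, that cycles have length at least $\gamma$, and that $1/\kappa+1/\gamma\le1/2$. Then the core is reduced.*

*Proof:* Otherwise the strands contain a simple closed curve that turns at no more than two crossings. Give black corners the angle $\pi-2\pi/\kappa$ and white corners the angle $2\pi/\kappa$. The angles at each crossing sum to $2\pi$. The exterior angles of each enclosed cell sum to at least $2\pi$. By Euler's formula, the total turning of the curve is then at least $2\pi$. But each of its turns contributes less than $\pi$. ∎

For example, hidden degrees of at least three and cycle lengths of at least six suffice, with no separation between hidden nodes.

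## III. VOLTAGE STATISTICS ON THE PERIMETER

Let $H$ be the weighted Laplacian of the core. Put $\mu_k=d_k$ for $k\in\mathcal H\cup\{1\}$, and $\mu_j=d_j+d_{j'}$ for $2\le j\le n$. Define

$$E=\begin{bmatrix}I\\-H_{\mathcal{HH}}^{-1}H_{\mathcal{HB}}\end{bmatrix},\qquad \Lambda=E^THE,\qquad W=E^T\mathrm{diag}(\mu)\bar E.\tag{2}$$

Thus $Ef$ is the harmonic extension of boundary voltages $f$, and $\Lambda$ is the Kron reduction. The matrix $W$ is the covariance of the injections after they are referred to the boundary. The half-plane condition ensures that the inverses in Eq. 2 and in the next proof exist.

**Lemma 2.** *Under Assumptions 1 and 2, $\Gamma$ determines, and is determined by, $\Lambda$, $W$ and the lateral parameters $y_{jj'},d_{j'}$.*

*Proof:* Let $\tilde P$ be the vector of core injections, with $P_{j'}$ added at $j$. Eq. 1 gives $(H+e_1e_1^T)\phi=\tilde P$ on the core. Multiplying by $E^T$ gives $\phi_{\mathcal B}=RE^T\tilde P$, where $R=(\Lambda+e_1e_1^T)^{-1}$. The drop along a lateral is $\xi_j=\phi_{j'}-\phi_j=P_{j'}/y_{jj'}$. These drops are uncorrelated, and

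$$\Gamma_{\mathcal{BB}}=RWR^*,\qquad \mathbb E[\phi_i\bar\xi_j]=\frac{R_{ij}d_{j'}}{\bar y_{jj'}},\qquad \mathbb E|\xi_j|^2=\frac{d_{j'}}{|y_{jj'}|^2}.\tag{3}$$

This determines $\Gamma$. Conversely, $\Lambda\mathbf 1=0$ and symmetry give $R_{i1}=R_{1i}=1$. Hence, for $j\ge2$,

$$R_{ij}=\frac{\mathbb E[\phi_i\bar\xi_j]}{\mathbb E[\phi_1\bar\xi_j]},\qquad y_{jj'}=\frac{\mathbb E[\phi_1\bar\xi_j]}{\mathbb E|\xi_j|^2}.\tag{4}$$

Now $R$ gives $\Lambda$, and Eq. 3 gives $W$ and $d_{j'}$. ∎

The drops play the role of the injection measurements in [6]. It remains to recover the core from $(\Lambda,W)$.

### A. Diagrams and their states

This subsection collects tools that are known in substance [8], [11], in the form we need.

A *diagram* is a finite family of simple curves (strands) across a disk, with distinct ends on the circle. Two strands meet at most once, in a crossing, and no three share a point. Cells are colored alternately black and white. Crossings carry weights in a common open half-plane as above, and black cells carry variances $\mu_k\ge0$. Diagrams are considered up to deformation. A reduced core gives a diagram with $n$ strands.

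The ends cut the circle into *arcs*, which are ordered counterclockwise and colored like their cells. A cell with no arc is *interior*. In the diagram of a core, the interior black cells are the hidden nodes.

Each strand has two *sides*. A side meets any other strand in an interval, possibly empty. It follows by induction that a nonempty intersection of sides is a disk, which each remaining strand meets in at most one segment.

A *state* is a complex function $h$ on the cells such that

$$h_F-h_{F'}=y\,(h_k-h_{k'})\tag{5}$$

at each crossing. Here $y$ is the weight, and $k,F,k',F'$ are the surrounding cells in counterclockwise order, with $k,k'$ black. Any three of these values determine the fourth. Summing Eq. 5 around an interior black cell shows that $h$ is harmonic there.

The *trace* of a state is its list of values on the arcs. Lemma 4 below shows that the trace determines the state. The *boundary data* of a diagram consists of its space of traces and the form

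$$\langle h,h'\rangle=\sum_{k\text{ black}}\mu_kh_k\bar h'_k\tag{6}$$

on that space.

For a core, the black parts of states are exactly the functions $Ef$. The white part is the stream function of the resulting flow. It is unique up to a constant and jumps by $(\Lambda f)_j$ across boundary node $j$ [11, Secs. 5–6]. Eq. 6 equals $f^TW\bar f'$. So the boundary data is equivalent to $(\Lambda,W)$.

The next lemma is the topological sweep [14].

**Lemma 3.** *Let $L$ curves, called wires, run across a disk from its left border to its right border. Suppose that any two cross at most once and no three share a point. Then the crossings can be passed one at a time from the left, each exchanging two wires that are adjacent in the current top-to-bottom order.*

*Proof:* Consider triangles bounded by the left border and two wires, with at least one wire edge uncrossed. One exists if there is any crossing. Take one with the fewest cells. Suppose its other wire edge is crossed, and take the first wire to cross it. That wire cannot leave the triangle through either wire edge, so it ends on the left border and cuts off a smaller such triangle. Hence both edges are uncrossed, and no wire starts between them. Move the left border past this crossing and repeat. ∎

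Number the wire positions $1,\dots,L$ from the top. At each moment of the sweep there is one current cell at each *level* $\ell=0,\dots,L$, lying below exactly $\ell$ wires. A crossing at level $\ell$ exchanges positions $\ell,\ell+1$ and replaces that cell by a new one of the same color. The initial cells lie along the left border, and the final cells lie along the right border.

An *ear* is a cell bounded by one arc and either one strand (a *cap*) or two strand segments meeting at a crossing (a *wedge*). Lemma 3 gives the following alternative for a side of a strand $a$.

**(E)** *Either the side contains an ear not touching $a$, or the other strands cut it into parallel strips, each running from an arc to $a$. In the second case the first strip is an ear.*

Indeed, if the side contains no whole strand, sweep it toward $a$. The first crossing, if there is one, closes a wedge. If the side contains whole strands, apply this argument inside an innermost one.

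To *peel* an ear, push the circle inward past it. This removes one cell, together with a strand (for a cap) or a crossing (for a wedge). Restriction of states to the smaller diagram is bijective for a wedge. For a cap it is onto, with a one-dimensional kernel.

**Lemma 4.** *In a diagram with $n$ strands, let $S$ be a side of a strand $a$.*

*(a) A state that vanishes on the arcs of $S$ vanishes on $S$. States are determined by their traces and form a space of dimension $n+1$.*

*(b) A function on the cells of $S$ that satisfies Eq. 5 strictly inside $S$ extends to a state. Its value on one cell along $a$ outside $S$ may be prescribed.*

*(c) The space of traces determines which ends are joined by strands.*

*Proof:* For (a), peel ears in $S$ that do not touch $a$. By Eq. 5, the values on the arcs of $S$ remain zero. By (E) we reach strips, each of which has an arc. Applying this to both sides shows that the trace determines the state. The dimension follows by peeling down to a single cell.

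For (b), peel the other side down to strips. The crossings on $a$ determine their values successively from the prescribed one. Then restore the ears.

Before proving (c), define a *side state* $u_S$ to be any state whose trace is zero outside $S$ and is $1$ on the first arc of $S$. It exists by (b), and it vanishes outside $S$ by (a). Draw $a$ vertically with $S$ on its left, and number the cells of $S$ along $a$ from the top. At the crossing between cells $\ell$ and $\ell+1$, Eq. 5 gives

$$u_{\ell+1}=y\,u_\ell\quad(\ell\text{ black}),\qquad u_{\ell+1}=-u_\ell/y\quad(\ell\text{ white}).\tag{7}$$

So $u_S$ is nonzero on every cell of $S$ along $a$.

For (c), number the ends $1,\dots,2n$, and let arc $s$ follow end $s$. A strand with ends $s<t$ has a side state whose first nonzero trace entry is $s$ and whose last is $t-1$. These $n$ traces start at distinct positions, so they form a basis of the traces that vanish on arc $2n$. They also stop at distinct positions, so extreme entries cannot cancel in a linear combination. Thus $s$ is the smaller end of a strand exactly when a trace in this subspace starts at $s$. The earliest position at which such a trace can stop is $t-1$. ∎

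### B. A test for contacts

Let $\alpha$ be a black arc and $a$ a strand. Call $(\alpha,a)$ a *contact* if the cell of $\alpha$ has an edge on $a$. Star–triangle moves can change contacts, so $\Lambda$ does not determine them.

Let $S$ be the side of $a$ containing $\alpha$. The ends of other strands in $S$ are *upper* if they precede $\alpha$ and *lower* if they follow it. The pair $(\alpha,a)$ is *blocked* if some strand joins an upper end to a lower end. That strand separates $\alpha$ from $a$, so a blocked pair is not a contact.

For an unblocked pair, every other strand meeting $S$ is either upper or lower. The *shadow* of the pair is the set of cells in $S$ that are separated from $\alpha$ both by an upper strand and by a lower strand.

**Theorem 1.** *Let $(\alpha,a)$ be an unblocked pair in a diagram, and let $u=u_S$. There is a state $w$ which, among the arcs of $S$, is $1$ on the white arcs after $\alpha$ and $0$ on all others. The number $\tau(\alpha,a)=\langle u,w\rangle$ does not depend on the choices of $u,w$, and*

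$$\tau(\alpha,a)=\sum_{k\text{ black, in the shadow}}\mu_k\,u_k\bar w_k.\tag{8}$$

*Moreover:*

*(a) The shadow is empty if and only if $(\alpha,a)$ is a contact. All its cells are interior. If nonempty, it contains a triangular cell with an edge on $a$.*

*(b) A nonempty shadow contains a black cell with $u_k\bar w_k\ne0$.*

*(c) For positive weights, the coefficients $u_k\bar w_k$ in Eq. 8 are real, nonzero and of one sign.*

*Proof: Step 1: a region that can be swept.* Draw $S$ to the left of $a$. Each strand with both ends in $S$ cuts off a *pocket*, namely its side away from $a$. As the pair is unblocked, no pocket contains $\alpha$. An upper pocket meets no lower strand and lies on the same side of each lower strand as $\alpha$. The symmetric statement holds for lower pockets. Hence upper and lower pockets are disjoint, and no pocket meets the shadow.

Let $D$ be $S$ with all pockets removed. It is an intersection of sides, hence a disk. Its right border is $a$, and its left border contains $\alpha$. The strands that cross $a$ run through $D$ as $L$ wires. A curve in $D$ from $\alpha$ to $a$ separates the upper ends and pockets from the lower ones. So the upper wires enter $D$ above $\alpha$ and the lower wires enter below it. If there are $j$ upper wires, the cell of $\alpha$ is the initial cell at level $j$.

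*Step 2: construction of $w$.* Put $w=1$ on the white cells of lower pockets and on the white initial cells at levels greater than $j$. Put $w=0$ on all other pocket cells and initial cells. This gives the required values on the arcs. At a crossing in a closed pocket, the two black values are zero and the two white values agree, so Eq. 5 holds.

At a crossing of level $\ell$ inside $D$, Eq. 5 reads

$$h_\ell^{\rm new}-h_\ell^{\rm old}=\begin{cases}-y^{-1}(h_{\ell+1}-h_{\ell-1}),&\ell\text{ black},\\ \phantom{-}y\,(h_{\ell+1}-h_{\ell-1}),&\ell\text{ white}.\end{cases}\tag{9}$$

Sweeping therefore defines $w$ on $S$. By Lemma 4 it extends to a state, and every admissible choice of $w$ agrees with it on $S$.

If $j=0$ or $j=L$, then $w$ vanishes on the black cells of $S$, the shadow is empty, and the pair is a contact. Assume from now on that $0<j<L$.

*Step 3: growth of the shadow.* At a given moment of the sweep, let $\lambda$ be the position of the first lower wire and $\nu$ that of the last upper wire. The current cell at level $\ell$ is in the shadow exactly when $\lambda\le\ell<\nu$. Call a level $0<\ell<L$ *active* if $\lambda-1\le\ell\le\nu$. Initially $\lambda=j+1$ and $\nu=j$, so only level $j$ is active.

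A lower wire that has risen past an upper wire cannot cross it again. Consequently $\lambda$ changes only at a crossing of level $\lambda-1$, where it decreases by one. Likewise $\nu$ changes only at a crossing of level $\nu$, where it increases by one. This gives two rules.

- A crossing at an inactive level creates a cell outside the shadow and leaves the active set unchanged.
- A crossing at an active level $\ell$ creates a shadow cell and adds the levels $\ell\pm1$ to the active set, provided they lie strictly between $0$ and $L$.

The shadow is thus empty exactly when no crossing occurs at level $j$. This says that the cell of $\alpha$ is a final cell, that is, the pair is a contact. Shadow cells are not initial, so they are interior. If the last shadow cell is created at level $\ell$, no later crossing occurs at levels $\ell-1,\ell,\ell+1$. That cell is therefore a triangle bounded by two wires and $a$. This proves (a).

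*Step 4: support and signs of $w$.* Define signs by $\epsilon_{j+1}=1$, with $\epsilon_{\ell+1}=-\epsilon_\ell$ for black $\ell$ and $\epsilon_{\ell+1}=\epsilon_\ell$ for white $\ell$. On the current cells, put

$$\eta_\ell=\epsilon_\ell w_\ell,\qquad \delta_\ell=\eta_{\ell-1}+\eta_{\ell+1}\quad(0<\ell<L).$$

Initially $\eta=0$ on black levels, $\delta_j=1$, and all other $\delta_\ell$ vanish. By Eq. 9, a crossing at level $\ell$ adds $c\,\delta_\ell$ to each of $\eta_\ell$, $\delta_{\ell-1}$ and $\delta_{\ell+1}$, and changes nothing else. Here $c=1/y$ on black levels and $c=y$ on white levels.

By induction with the two rules, $\delta$ vanishes at inactive levels, and $w$ vanishes on the black cells of $S$ outside the shadow. As $u$ vanishes outside $S$, Eq. 8 follows. For positive weights, the same induction shows that $\delta>0$ at every active level and $\eta>0$ on every black shadow cell.

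*Step 5: signs of $u$.* Eq. 7 gives $u$ on the final cells, and Eq. 9 run backward gives it on all of $D$. So $\tau$ is independent of the choice of $u$.

Put $\zeta_\ell=\epsilon_\ell u_\ell$ on black levels and $\zeta_\ell=-\epsilon_\ell u_\ell$ on white levels. For positive weights, Eq. 7 shows that the final values of $\zeta$ are real, nonzero and of one sign. Eq. 9 becomes

$$\zeta_\ell^{\rm old}=\zeta_\ell^{\rm new}+c\,(\zeta_{\ell-1}+\zeta_{\ell+1}),$$

so $\zeta$ keeps that sign throughout $D$. On a black cell, $u\bar w=\zeta\eta$. This proves (c).

*Step 6: general weights.* Suppose that the shadow is nonempty but $w$ vanishes on all final black cells. It also vanishes on the initial black cells. Every other black cell of $D$ has all its corners strictly inside $D$, and $w$ is harmonic there. Summation by parts gives

$$\sum_{\text{crossings inside }D}y\,|w_k-w_{k'}|^2=0.$$

The weights lie in an open half-plane, so every term vanishes. But the first crossing at level $j$ changes $w$ by $-1/y$, a contradiction. Thus $w_k\ne0$ on some final black cell. This cell is in the shadow by Step 4, and $u_k\ne0$ by Eq. 7. This proves (b). ∎

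**Note:** Alternating signs of harmonic continuations are familiar from [15], and recursions like Eq. 9 generate the electrical Lie group of [16]. What matters here is that $u$ and $w$ are continued from opposite borders and alternate in step.

## IV. LEARNING ALGORITHM USING PERIMETER VOLTAGES

We first show that contacts locate the ears, and that an ear can be peeled using the data alone.

**Lemma 5.** *Consider an arc lying between ends of strands $a$ and $b$.*

*(a) Its cell is an ear if and only if one of the following holds:*

- *$a=b$;*
- *$a,b$ cross, the arc is black, and it has no contact with a third strand;*
- *$a,b$ cross, the arc is white, and $(\alpha,b)$ is a contact, where $\alpha$ is the neighboring arc across $a$.*

*(b) For an ear, the boundary data determines its variance (if it is black), the weight of its crossing (if it is a wedge), and the boundary data of the peeled diagram.*

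*Proof:* (a) If $a=b$, no strand can cross $a$, and the cell is a cap. If $a\ne b$, an ear requires that they cross. Let $Q$ be the region bounded by the arc and the two segments up to that crossing. The cell is an ear exactly when no third strand meets $Q$. For a black arc this is the stated condition.

For a white wedge, the cell of $\alpha$ has a corner at the crossing, and hence an edge on $b$. Conversely, suppose a third strand meets $Q$. It crosses both segments, so it separates $\alpha$ from the part of $b$ beyond the crossing. The rest of $b$ is separated from $\alpha$ by $a$. So $(\alpha,b)$ is not a contact.

(b) Let $X$ be the ear. If $X$ is a cap, its indicator is a state $u$ with known trace, and $\mu_X=\langle u,u\rangle$ when $X$ is black.

If $X$ is a wedge, let $u,u'$ be side states for the sides of $a,b$ that contain it. These sides intersect in $X$, where both states are nonzero. For black $X$ this gives $\mu_X=\langle u,u'\rangle/(u_X\bar u'_X)$. At the crossing, $u$ vanishes on two cells. Its two other values are nonzero and appear in its trace, so Eq. 5 gives the weight.

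The new traces are obtained by dropping the entry of a cap, or by using Eq. 5 to replace the entry of a wedge with the value on the opposite cell. If $X$ is black, the new form is $\langle h,h'\rangle-\mu_Xh_X\bar h'_X$. Otherwise the form is unchanged. ∎

Two strands cross exactly when their ends interleave, so Lemma 4(c) tells us which pairs cross.

---

**Algorithm 1** Learning a planar core from its perimeter

**Input:** Covariance $\Gamma$, with meters labeled as in Assumption 2.
**Output:** Nodes, lines, weights and variances of the grid.

1. Compute $\Lambda$, $W$ and the lateral parameters from Eqs. 3–4. Form the boundary data.
2. While strands remain:
   - Pair the ends by Lemma 4(c).
   - Declare an unblocked pair $(\alpha,a)$ a contact exactly when $\tau(\alpha,a)=0$.
   - Find an ear by Lemma 5(a).
   - Record its position and parameters, and update the data by Lemma 5(b).
3. If the last cell is black, record its variance $\langle1,1\rangle$.
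4. Restore the ears in reverse order. Return the black cells as core nodes and the crossings as core lines. Attach the laterals and the substation line, and set $d_j=\mu_j-d_{j'}$ for $2\le j\le n$.

---

**Theorem 2.** *Let a grid satisfy Assumptions 1–3, with the substation line normalized to weight $1$.*

*(a) If the grid is homogeneous and no hidden node is silent, Algorithm 1 returns its topology, weights and variances.*

*(b) For arbitrary LC-PF weights, it does so whenever $(d_k)_{k\in\mathcal H}$ lies outside a finite union of hyperplanes, which depends only on the weighted core.*

*Proof:* By (E), every diagram with a strand has an ear. By Lemmas 2, 4 and 5, it is therefore enough that contacts are declared correctly in each round.

A contact always gives $\tau=0$. For an unblocked pair that is not a contact, Theorem 1 expresses $\tau$ as a nonzero linear form in the variances of interior black cells. A cell that is interior after peeling was interior at the start, so these are variances of hidden nodes.

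In case (a), the variances are positive and the coefficients have one sign, so $\tau\ne0$. In case (b), only finitely many peeled diagrams and pairs can occur. The coefficients of each form depend only on the weighted core, and its real zeros lie in a hyperplane. ∎

**Note:** In case (a), the grid is also the unique sparsest planar explanation of $\Gamma$. Consider any homogeneous grid that satisfies Assumptions 1–2, has no silent hidden node, and has the same $\Gamma$. It has the same $\Lambda$. If it has no more lines, it is reduced by the characterization following Assumption 3. Theorem 2(a) then shows that the two grids coincide.

**Computational Complexity:** There are at most $\binom n2+n$ rounds. In each, the pairing takes $O(n)$ Gaussian eliminations on matrices of order $O(n)$. Each of the $2n$ sides needs two more eliminations, followed by $O(n)$ solves and evaluations costing $O(n^2)$ each. The total is $O(n^6)$ exact arithmetic operations and zero tests. This is $O(N^3)$ for a core with $N=\Theta(n^2)$ nodes.

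### A. Grids with silent hidden nodes

A *silent move* replaces a silent hidden node of degree three, with line weights $y_1,y_2,y_3$, by a triangle with weights $y_iy_j/(y_1+y_2+y_3)$. The reverse operation on a triangular face, which creates a silent node, is also a silent move.

In the diagram, such a move slides one edge of an interior triangular cell across the opposite corner. The triangle is replaced by one of the other color, lying on the other side of all three strands. All remaining cells keep their sides and their mutual adjacencies.

**Theorem 3.** *Two normalized homogeneous grids satisfying Assumptions 1–3 have the same $\Gamma$ if and only if their lateral parameters agree and their cores, with weights and variances, are related by silent moves.*

*Proof:* The star and the triangle have the same Kron reduction, so they impose the same relations on the six surrounding cells. A silent move therefore preserves states on all other cells. The triangular cell contributes nothing to Eq. 6, so the boundary data is preserved. With Lemma 2, this proves sufficiency.

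For necessity, we show that any two diagrams $T,T'$ with positive weights and the same boundary data are related by silent moves. By Lemma 4(c) they have the same pairing of ends. We use induction on the number of strands plus crossings. The case with no strands is clear.

Apply silent moves to both diagrams so that the number of common contacts is as large as possible. Suppose that $(\alpha,a)$ is a contact of $T'$ but not of $T$. Then it is unblocked and $\tau(\alpha,a)=0$. By Theorem 1(c), every black cell in its shadow in $T$ is silent. By Theorem 1(a), that shadow contains a triangle with an edge on $a$, and a silent move applies to it. The move removes one shadow cell and creates a cell on the far side of $a$. Repeating this empties the shadow and makes $(\alpha,a)$ a contact of $T$.

We claim that no common contact $(\alpha',a')$ is lost in this process. In each diagram, consider the white cell across $a'$ from the cell of $\alpha'$. It is separated from $\alpha'$ by $a'$ alone. Since the pairings agree, these two white cells lie on corresponding sides of every strand. Membership in a shadow depends only on those sides. The shadow of $(\alpha,a)$ in $T'$ is empty, so the white cell in $T$ is outside the shadow and is never removed. The cell of $\alpha'$ is not interior, so it also survives. This proves the claim.

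We have gained a common contact, contrary to maximality. By symmetry, $T$ and $T'$ thus have the same contacts. By Lemma 5 they have a common ear with the same parameters, and the peeled diagrams have the same data. These are related by silent moves by induction. The same moves can be performed with the ear attached. ∎

**Note:** For positive weights, $W$ is the derivative at $s=0$ of the Kron reduction of $H+s\,\mathrm{diag}(\mu)$. Our proofs therefore also apply to a reduced planar resistor network with a positive capacitance to ground at every interior node. The first two low-frequency coefficients of its response determine it, graph included.

## V. EXAMPLES

The following calculations are exact. The numerical examples use DC-PF.

**Four meshes with one Kron reduction:** Take $n=4$ and hidden nodes $k,l$, with

$$y_{12}=3,\qquad y_{1l}=y_{2k}=9,\qquad y_{4l}=y_{3k}=18,\qquad y_{kl}=27.$$

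This core is reduced and has no triangle. Its matrix $\Lambda$ is circulant with first row $(10,-4,-2,-4)$. Its four rotations are therefore different labeled grids with the same Kron reduction.

In any rotation, the rows of $E$ at the hidden nodes are two cyclic shifts of $(4,2,1,2)/9$. The entry $4$ marks the boundary node attached by a line of weight $18$. The test for line $(12)$ uses boundary voltages proportional to $(2,0,0,-1)$ and $(0,2,-1,0)$. Up to a nonzero factor, its value is

$$4W_{12}-2W_{13}-2W_{24}+W_{34}.$$

This equals $2/9$ times the total variance of the hidden nodes attached to node $1$ or $2$ by a line of weight $18$. For positive hidden variances, it vanishes exactly in the rotation that contains line $(12)$.

**Number of meters:** Take an $s\times s$ square lattice of hidden nodes, and extend each row and column to a boundary node at both ends. Lemma 1 applies with $\kappa=\gamma=4$. Under the conditions of Theorem 2, $m=8s-1$ meters thus recover $s^2$ hidden nodes, without prior knowledge that they form a lattice.

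The quadratic order is best possible for recovery that includes the variances. The real covariance of $m$ magnitudes and $m$ phases has $m(2m+1)$ distinct entries, and it is linear in the nodal injection covariances. If more hidden nodes than this fluctuate, some nontrivial rescaling of their covariances leaves it unchanged.

**Assumption 3 cannot be dropped:** Take a star with three unit lines, hidden variance $9$, and $\mu_j=2$ at the boundary. Compare it with a hexagon of alternating boundary and hidden nodes, having weights $2/3$, hidden variances $4$, and $\mu_j=1$. Both give

$$\Lambda=I-\tfrac13\mathbf{11}^T,\qquad W=2I+\mathbf{11}^T.$$

With equal laterals, their covariances agree. This is the kind of ambiguity noted in [3] for hidden nodes two hops apart. The hexagon is not reduced.

**The lateral meters cannot be dropped:** Take a star with unit lines, hidden variance $8$, and $\mu_j=1$. Compare it with a triangle having $y_{12}=y_{13}=11/25$, $y_{23}=22/25$ and $\mu=(33,121,121)/25$. Both cores are reduced, and both give

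$$\Gamma_{\mathcal{BB}}=\begin{bmatrix}11&22&22\\22&46&45\\22&45&46\end{bmatrix}.$$

## VI. CONCLUSION

For homogeneous reduced planar grids with uncorrelated injections, metered on the lines leaving the perimeter, the voltage covariance leaves only an overall scale and star–triangle moves at silent nodes undetermined. If every hidden load fluctuates, the whole interior can be reconstructed for all parameter values.

Two questions remain open. For unequal $r/x$ ratios, we do not know whether the exceptional variances in Theorem 2(b) produce true ambiguities or only defeat this test. Our guarantees also use the exact covariance, and we prove no sample complexity bound. Since peeling can amplify errors, the depth that can be learned from a finite record needs separate study.

## REFERENCES

[1] D. Deka, V. Kekatos, and G. Cavraro, "Learning distribution grid topologies: A tutorial," arXiv:2206.10837.

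[2] D. Deka, S. Talukdar, M. Chertkov, and M. Salapaka, "Graphical models in meshed distribution grids: Topology estimation, change detection and limitations," *IEEE Transactions on Smart Grid*, 2020.

[3] H. Doddi, D. Deka, and M. Salapaka, "Learning partially observed meshed distribution grids," in *International Conference on Probabilistic Methods Applied to Power Systems*, 2020.

[4] R. Anguluri, G. Dasarathy, O. Kosut, and L. Sankar, "Grid topology identification with hidden nodes via structured norm minimization," *IEEE Control Systems Letters*, vol. 6, 2022.

[5] D. Deka, M. Chertkov, and S. Backhaus, "Joint estimation of topology and injection statistics in distribution grids with missing nodes," arXiv:1804.04742.

[6] S. Park, D. Deka, and M. Chertkov, "Exact topology and parameter estimation in distribution grids with minimal observability," in *Power Systems Computation Conference*, 2018.

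[7] Y. Yuan, S. Low, O. Ardakanian, and C. Tomlin, "Inverse power flow problem," arXiv:1610.06631.

[8] E. B. Curtis, D. Ingerman, and J. A. Morrow, "Circular planar graphs and resistor networks," *Linear Algebra and its Applications*, vol. 283, pp. 115–150, 1998.

[9] Y. Colin de Verdière, I. Gitler, and D. Vertigan, "Réseaux électriques planaires II," *Commentarii Mathematici Helvetici*, vol. 71, pp. 144–167, 1996.

[10] R. W. Kenyon and D. B. Wilson, "The space of circular planar electrical networks," arXiv:1411.7425.

[11] W. Johnson, "Circular planar resistor networks with nonlinear and signed conductors," arXiv:1203.4045.

[12] E. Blåsten, H. Isozaki, M. Lassas, and J. Lu, "The Gel'fand's inverse problem for the graph Laplacian," arXiv:2101.10026.

[13] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*. Springer, 1977, ch. V.

[14] H. Edelsbrunner and L. J. Guibas, "Topologically sweeping an arrangement," *Journal of Computer and System Sciences*, vol. 38, pp. 165–194, 1989.

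[15] E. B. Curtis and J. A. Morrow, *Inverse Problems for Electrical Networks*. World Scientific, 2000.

[16] T. Lam and P. Pylyavskyy, "Electrical networks and Lie theory," *Algebra & Number Theory*, vol. 9, 2015.
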